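# BLIND BAYES SEPARATION OF MORE SOURCES THAN SENSORS: A SHARP RANK THRESHOLD FOR BOUNDED SOURCES IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well the sources of an underdetermined ICA model can be reconstructed when the mixing matrix and the source laws are unknown. The sources are bounded and centered, with variances bounded below. The noise is Gaussian, the dimensions are fixed, and the matrices range over compact sets. With known noise covariance, the minimax excess mean squared error over the Bayes separator has order $n^{-1}(\log n/\log\log n)^2$ if the Khatri–Rao square of every admissible mixing matrix has full column rank. Otherwise it has order $(\log\log n/\log n)^2$. The threshold is also found for unknown noise covariance. The main step is an inequality which bounds the error in the sources by the error in their mixture, although the mixing matrix has a kernel.

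## 1. INTRODUCTION

Eriksson and Koivunen [EK03, EK04] showed that the laws of $m$ non-normal sources with non-vanishing characteristic functions are determined by their mixture when $\operatorname{rank}[A\odot A]=m$. This allows $p(p+1)/2$ sources for $p$ sensors. Their motive was reconstruction: an underdetermined mixture cannot be inverted linearly, but known source laws permit a probabilistic estimate of the sources. Uniqueness leaves open whether such an estimate can be learned from data. In Gaussian noise the source laws themselves can only be learned at a logarithmic rate.

We show that, for bounded sources in Gaussian noise of known covariance, the optimal reconstruction can nevertheless be learned at an almost parametric rate, exactly when the same rank condition holds. Not knowing the matrix and the $m$ source laws then costs, up to a constant, no more than not knowing the prior in scalar denoising. If the condition fails, the model is still unique within our class, but the best rate is logarithmic. We find the exact order in both cases.

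Earlier work on underdetermined models treats identification [KLR73, TJ99, SR00, WS24, For26], estimation of source densities [BR10], and reconstruction with parametric source models [Att99, LS00]. Nonparametric empirical Bayes theory gives almost parametric rates for denoising [JZ09, SG20]. For one bounded scalar source, the exact rate is due to Polyanskiy and Wu [PW21] and Chen and Wu [CW26]. That theory rests on Tweedie's formula, which yields the posterior mean of $AS$. It reaches $S$ when $A$ has a left inverse, as in [WKB26]. We know of no earlier almost parametric bound for the component of $S$ in the kernel of $A$.

Section 2 sets up the problem. Section 3 gives quantitative identifiability and uniqueness, Section 4 the separation inequality, and Section 5 the minimax rates and the role of the source tails. Section 6 concludes. All proofs are in Appendix A.

## 2. DEFINITIONS AND PROBLEM STATEMENT

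Consider the noisy linear ICA model

$$X=AS+N. \tag{1}$$

Here $A$ is a $p\times m$ matrix with columns $a_1,\dots,a_m$, and $p\ge2$. The sources $s_1,\dots,s_m$ are independent with laws $\mu=(\mu_1,\dots,\mu_m)$. The noise $N$ is centered normal with covariance $\Sigma$ and is independent of $S$. The parameter $\theta=(A,\Sigma,\mu)$ ranges over a nonempty set $\Theta=\mathcal A\times\mathcal S\times\mathcal M^m$, where

1. $\mathcal A$ is a compact set of matrices with unit, pairwise non-collinear columns;
2. $\mathcal S$ is a compact convex set of positive definite matrices;
3. $\mathcal M$ consists of all laws on $[-M,M]$ with mean zero and variance at least $v$, where $0<v<M^2$.

To *relabel* a parameter is to permute the sources and change their signs, together with the columns. We may assume that $\mathcal A$ is closed under relabelling.

Let $f_\theta$ be the density of $X$. The *Bayes separator* $\delta_\theta(x)=E_\theta[S\mid X=x]$ is the reconstruction with least mean squared error. Tweedie's formula reads

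$$A\delta_\theta(x)=x+\Sigma\nabla\log f_\theta(x). \tag{2}$$

Write $\|\cdot\|$ for the norm of $L^2(f_\theta)$. The mean squared error of another separator $\delta$ exceeds the optimum by $\|\delta-\delta_\theta\|^2$. The *minimax regret* is

$$\mathcal R_n=\inf_{\hat\delta}\ \sup_{\theta\in\Theta}\ E_\theta\min_P\|P\hat\delta-\delta_\theta\|^2, \tag{3}$$

where $\hat\delta$ is built from $n$ independent copies of $X$, and $P$ runs over the signed permutation matrices.

As in [EK03], $(A\odot)^rA$ is the matrix with columns $a_j^{\otimes(r+1)}$. It always has rank $m$ when $r\ge m$. Put $\mathcal L=\operatorname{span}(\mathcal S-\mathcal S)$. We say that $A$ satisfies the *rank condition* if

$$\sum_j c_ja_ja_j^T\in\mathcal L\quad\Longrightarrow\quad c_1=\dots=c_m=0. \tag{4}$$

For known $\Sigma$ this means $\operatorname{rank}[A\odot A]=m$.

We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $k(t)=\log t/\log\log t$ and $k_n=k(n)$. With $\kappa_l$ denoting the $l$th cumulant, let

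$$\Delta_r(\mu,\nu)=\max_{j\le m,\ l\le r}|\kappa_l(\mu_j)-\kappa_l(\nu_j)|.$$

Thus $\Delta_1=0$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the parameter class and on $r$.

**Example 1.** *Rank one matrices span the symmetric matrices. Hence a generic $A$ satisfies (4) exactly when $m\le p(p+1)/2-\dim\mathcal L$. The matrix*

$$A_0=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}$$

*of [EK03, Example 3] satisfies (4) for known noise, but not for white noise of unknown level.*

**Example 2.** *Fix $\mu_0\in\mathcal M$ which mixes, with positive weights, the uniform law on $[-M_0,M_0]$ and the symmetric law on $\{\pm M_0\}$, where $M_0<M$. Its $K$-point Gauss quadrature is at Wasserstein distance at least $c/K$ from it. For $K=\lceil3k_n\rceil$, exchanging these two laws in one source changes $f_\theta$ by $O(1/n)$ in Hellinger distance, by (9) and (13) below. So the source laws cannot be learned faster than $1/k_n$, even when $A$ and $\Sigma$ are known.*

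## 3. IDENTIFIABILITY AND UNIQUENESS

The first theorem is preparatory. Part (i) is a quantitative form of the classical elimination argument of [KLR73].

**Theorem 3.1 (Stability of the representation).** *Let $\theta=(A,\Sigma,\mu)$ and $\theta'=(A',\Sigma',\nu)$ belong to $\Theta$, and let $H=H(f_\theta,f_{\theta'})$. After relabelling $\theta'$, the following hold.*

*(i) $|A-A'|\le CH$. If every matrix in $\mathcal A$ satisfies (4), then also $|\Sigma-\Sigma'|\le CH$.*

*(ii) For every $r$, if $H\le\eta\le c$ with $\eta>0$, then $|\Sigma-\Sigma'|+\Delta_r(\mu,\nu)\le C/k(1/\eta)$.*

Letting $\eta\to0$ shows that the representation is unique within $\Theta$, whether or not (4) holds.

## 4. SEPARABILITY

Linear separability requires $\operatorname{rank}A=m$, that is, $|s|\le C|As|$ for all vectors $s$. For differences of Bayes separators the same inequality holds in mean square under a much weaker condition.

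**Theorem 4.1 (Separation inequality).** *Consider pairs $\theta=(A,\Sigma,\mu)$ and $\theta'=(A,\Sigma,\nu)$ in $\Theta$.*

*(i) Let $r\ge1$ and suppose that $\operatorname{rank}[(A\odot)^rA]=m$ throughout $\mathcal A$. Then*

$$\|\delta_\theta-\delta_{\theta'}\|\asymp\|A(\delta_\theta-\delta_{\theta'})\|+\Delta_r(\mu,\nu).$$

*(ii) For given $A$ and $\Sigma$, there is a constant $C$ such that*

$$\|\delta_\theta-\delta_{\theta'}\|\le C\|A(\delta_\theta-\delta_{\theta'})\|\qquad\text{for all }\mu,\nu\in\mathcal M^m \tag{5}$$

*if and only if $\operatorname{rank}[A\odot A]=m$.*

By (2), the right side of (5) depends only on the observed densities and on $\Sigma$. A fitted model in $\mathcal M^m$ that denoises the sensors almost optimally therefore also separates the sources almost optimally. The sources need not have densities, and their characteristic functions may vanish.

## 5. BLIND RECONSTRUCTION

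**Theorem 5.1 (Minimax regret of blind separation).** *For the class $\Theta$ of Section 2 and all large $n$, the following hold.*

*(i) If every $A\in\mathcal A$ satisfies (4), then*

$$\mathcal R_n\asymp\frac1n\Big(\frac{\log n}{\log\log n}\Big)^2.$$

*(ii) If some $A\in\mathcal A$ violates (4), then*

$$\mathcal R_n\asymp\Big(\frac{\log\log n}{\log n}\Big)^2.$$

*(iii) If $A$, $\Sigma$ and the first $r\ge1$ cumulants of every source are known, and $\operatorname{rank}[(A\odot)^rA]=m$, then the minimax regret is $O(k_n^2/n)$.*

*Each upper bound is attained by a separator $\delta_{\hat\theta}$ with $\hat\theta\in\Theta$.*

The set $\mathcal A$ may be a single matrix up to relabelling, so knowing $A$ does not improve the order. With four sensors, known noise and a generic matrix, ten sources have the rate in (i) and eleven have the rate in (ii). By (iii), knowing the matrix and the source variances restores the fast rate for up to twenty sources.

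The next theorem shows how far boundedness can be relaxed. Here $A$ and $\Sigma$ are known, and the minimum over $P$ in (3) is omitted.

**Theorem 5.2 (Unbounded sources).**

*(i) Let $\operatorname{rank}[A\odot A]=m$ and fix a function $V(t)=o(t^2)$. Over centered sources with $Ee^{t|s_j|}\le e^{V(t)}$ for $t\ge1$, the minimax regret is at most $n^{-1+o(1)}$.*

*(ii) Let $A=A_0$, $\Sigma=I$ and $W^2>80$. Over centered sources with $\Pr(|s_j|>t)\le4e^{-t^2/(2W^2)}$ for $t\ge0$, the minimax regret is at least $c\,n^{-80/W^2}$ for large $n$.*

For a matrix of full column rank, sub-Gaussian sources still allow an almost parametric rate [SG20]. The failure in (ii) is therefore caused by having more sources than sensors.

## 6. CONCLUSION

For bounded sources in Gaussian noise, the rank condition that [EK03] found sufficient for uniqueness, taken modulo the uncertainty in the noise covariance, is the exact threshold between almost parametric and logarithmic blind reconstruction. The results are statistical. We have not tracked the dependence of the constants on the dimensions or the noise level, and we do not claim that the estimator is computationally efficient.

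## A. PROOFS

Besides textbook facts, we use the following results.

**Theorem A.1.**

*(i) [BGMZ18] If $g$ is the convolution of the standard normal density with a law on a ball of radius $R$, then $\operatorname{Var}_g(h)\le C_R\int|\nabla h|^2g$.*

*(ii) (Le Cam and Birgé [Bir83]; see [JPW23, Section 5].) Let $d\ge1$. Suppose that, for all $\eta\ge n^{-1/2}$, every Hellinger ball of radius $\eta$ in a class of densities is covered by $e^d$ balls of radius $\eta/2$. Then some estimator with values in the class has $EH^2\le Cd/n$ uniformly.*

*(iii) [War68] A family of $t\ge d$ real polynomials of degree at most $m$ in $d$ variables has at most $(4emt/d)^d$ sign vectors in $\{\pm1\}^t$.*

*(iv) [SG20] Normal location mixtures on $\mathbb R^p$ with known covariance and uniformly sub-Gaussian mixing laws can be estimated with $EH^2\le C(\log n)^C/n$.*

Below, $f=f_\theta$, $g=f_{\theta'}$ and $H=H(f,g)$. When $\Sigma=\Sigma'$, we whiten the noise and rescale the sources so that the columns are again unit vectors. This preserves all ranks and changes only constants, so we may then take $\Sigma=I$.

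**Lemma A.1.** *Let $\theta,\theta'\in\Theta$.*

*(i) If $\mu=\nu$ and $d=|A-A'|+|\Sigma-\Sigma'|$, then $H\le Cd$, and both $|\delta_\theta-\delta_{\theta'}|$ and $|\nabla\log(f/g)|$ are at most $Cd(1+|x|)$.*

*(ii) $\|\nabla\log(f/g)\|^2\le CH$.*

*(iii) If $\Sigma=\Sigma'$, then $H\le C\|\nabla\log(f/g)\|$ and $\int(f-g)^2/f\asymp H^2$.*

*Proof.* (i) The first bound holds conditionally on $S$, and $H^2$ is jointly convex. The posterior density of $S$ relative to the prior is proportional to $\exp(x^T\Sigma^{-1}As-\frac12s^TA^T\Sigma^{-1}As)$. Along the segment from $(A,\Sigma)$ to $(A',\Sigma')$, the derivative of the posterior mean is the covariance of $S$ with a variable bounded by $Cd(1+|x|)$. The last bound follows from (2).

(ii) Put $\ell=\log(f/g)$. The Hessians of $\log f$ and $\log g$ are bounded, as are their values and gradients at zero. Integration by parts gives

$$\int|\nabla\ell|^2f=-\int\ell\,(\operatorname{div}\nabla\ell+\nabla\ell\cdot\nabla\log f)f\le C\int|\ell|(1+|x|^2)f.$$

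Since $|\ell|\le C(1+|x|^2)$, we have $|\ell|\le C(1+|x|^2)|1-e^{-\ell/2}|$. Now apply Cauchy–Schwarz.

(iii) The first bound is Theorem A.1(i) with $h=\sqrt{f/g}$. Always $H^2\le\int(f-g)^2/f$. For the reverse we follow the radial argument of [JPW23].

The logarithm of $q=g/f$ is $C_0$-Lipschitz and bounded at zero. Along any ray, beyond a fixed radius $R_0$, both $ft^{p-1}$ and $q^2ft^{p-1}$ have logarithmic derivative at most $-1$ in the radius $t$. Fix a constant $b\ge4e^{C_0}$ that exceeds $q$ on the ball of radius $R_0+1$. Let $t_0\le\infty$ be the first radius on the ray where $q=b$.

Before $t_0$ we have $(q-1)^2\le C(\sqrt q-1)^2$. The integral of $(q-1)^2ft^{p-1}$ beyond $t_0$ is at most $b^2+1$ times the value of $ft^{p-1}$ at $t_0$. That value is at most $\int_{t_0-1}^{t_0}(\sqrt q-1)^2ft^{p-1}dt$, because $q\ge4$ on this interval. Integrate over the rays. □

**Lemma A.2.** *Let $\varphi$ be entire, with $\varphi(0)=1$ and $|\varphi|\le e^V$ on $|u|\le8R$.*

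*(i) There are at most $CV$ points $u_i$ such that $|\varphi'/\varphi|\le CV/R+\sum_i|u-u_i|^{-1}$ on $|u|\le2R$.*

*(ii) For $0<\beta\le1$, we have $|\varphi|\ge e^{-C_\beta V}$ on some circle $|u|=\rho\in[R,(1+\beta)R]$ and on some segment joining it to zero.*

*Proof.* By Jensen's formula there are at most $CV$ zeros $u_i$ in $|u|\le4R$. Write $\varphi=e^q\prod(1-u/u_i)$ there, with $q(0)=0$. The product has modulus at least one on $|u|=8R$, so $\operatorname{Re}q\le V$ by the maximum principle. The Borel–Carathéodory inequality gives $|q|+R|q'|\le CV$ on $|u|\le2R$, which proves (i).

On the ray of angle $t$ we have $|1-u/u_i|\ge|\sin(t-\arg u_i)|$. On the circle of radius $\rho$ we have $|1-u/u_i|\ge|\rho-|u_i||/(4R)$. The logarithms of these bounds have averages at least $-C_\beta$ over $t$ and over $\rho$. Summing over $i$ gives (ii). □

From now on $\varphi_j$ and $\psi_j$ are the moment generating functions of $\mu_j$ and $\nu_j$, and $h_j=\log(\varphi_j/\psi_j)$. The dot product on $\mathbb C^p$ is bilinear.

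**Proof of Theorem 3.1.** (i) Every law in $\mathcal M$ has a nonzero cumulant of order greater than $2m$. Otherwise its moment generating function would be the exponential of a polynomial. Being of exponential type, it would then belong to a point mass. By compactness of $\mathcal M$, each $\mu_j$ has $|\kappa_l(\mu_j)|\ge c$ for some $2m<l\le C$.

By Cauchy–Schwarz, moments of $f$ and $g$ of bounded order differ by $O(H)$, and so do their cumulant tensors. Thus

$$\sum_i\kappa_l(\mu_i)a_i^{\otimes l}-\sum_i\kappa_l(\nu_i)(a_i')^{\otimes l}=O(H).$$

For each of the $2m-1$ columns other than $a_j$, choose a unit vector orthogonal to it whose inner product with $a_j$ is the sine of their angle. Contract with these vectors and with copies of $a_j$. This gives $\prod_i\sin\angle(a_j,a_i')\le CH$.

The columns of $A'$ are uniformly separated, so all factors but one are at least $c$. Hence $a_j$ is within $CH$ of some $\pm a_i'$. For small $H$ this matching is one-to-one, and for $H\ge c$ the assertion is trivial. Comparing covariances now gives

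$$\Sigma-\Sigma'+\sum_j\big(\kappa_2(\mu_j)-\kappa_2(\nu_j)\big)a_ja_j^T=O(H). \tag{6}$$

Under (4), compactness of $\mathcal A$ yields $|\Sigma-\Sigma'|\le CH$.

(ii) We may assume $r\ge m+1$. The moment generating functions of $f$ and $g$ differ by $O(\eta)$ on the complex unit ball. By (i), on a smaller fixed ball,

$$\sum_jh_j(a_j\cdot z)+\tfrac12z^T(\Sigma-\Sigma')z=O(\eta).$$

Differentiate $r+1$ times and use the linear independence of the $a_j^{\otimes(r+1)}$. On a fixed disc $|u|\le u_0$ this gives $h_j=q+O(\eta)$, where $q(u)=\sum_{l=2}^rc_lu^l$ and $c_l=(\kappa_l(\mu_j)-\kappa_l(\nu_j))/l!$. So the entire function $F=\varphi_j-\psi_je^q$ is $O(\eta)$ on that disc.

Put $k=k(1/\eta)$. For a small constant $b>0$, define $R$ by

$$R+\sum_l|c_l|R^l=bk.$$

The $c_l$ are bounded, so $R\ge1$ for small $\eta$. On $|u|\le4R$ we have $\log|F|\le Cbk$, with $C$ independent of $b$. The three circles theorem gives, on $|u|\le2R$,

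$$\log|F|\le\frac{\log2}{\log(4R/u_0)}\log(C\eta)+Cbk\le-ck+Cbk\le0,$$

if $b$ is small enough.

By Lemma A.2(ii) for $\psi_j$, it follows that $\operatorname{Re}q\le CR$ on a circle of radius $\rho\in[R,2R]$. Since $q(0)=0$, Carathéodory's inequality gives $|c_l|\rho^l\le CR$. The definition of $R$ now forces $R\ge ck$. Therefore $|c_l|\le CR^{1-l}\le C/k$, and (6) bounds $\Sigma-\Sigma'$. □

We next pass to the Bargmann transform [Bar61]. Let $A=A'$ and $\Sigma=\Sigma'=I$, and let $\gamma$ be the standard normal density. Put

$$\mathcal Bu(z)=\int e^{z\cdot x-z\cdot z/2}u(x)\,dx,\qquad \|F\|_*^2=\int_{\mathbb C^p}|F(z)|^2e^{-|z|^2}w(2\operatorname{Re}z)\,dz,$$

where $\log w$ is Lipschitz and bounded at zero. Plancherel's theorem in $\operatorname{Im}z$ gives

$$\|\mathcal Bu\|_*^2=(2\pi)^p\int u(x)^2e^{|x|^2/2}\int e^{-|x-2y|^2/2}w(2y)\,dy\,dx\asymp\int\frac{u^2w}{\gamma}. \tag{7}$$

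Except in the proof of Theorem 5.2, we take $w=\gamma/f$. This weight is admissible by (2).

For entire $F$, set $F_z(\zeta)=F(z+\zeta)e^{-\bar z\cdot\zeta-|z|^2/2}$. Its modulus is $|F(z+\zeta)|e^{-|z+\zeta|^2/2+|\zeta|^2/2}$. Bounding $F_z(0)$ and $\nabla F_z(0)$ by the $L^2$ norm of $F_z$ on the unit ball gives

$$|F(z)|\le Ce^{|z|^2/2+C|z|}\|F\|_*,\qquad\|\nabla F-\bar zF\|_*\le C\|F\|_*. \tag{8}$$

Define

$$\Phi=\mathcal Bf=\prod_i\varphi_i(a_i\cdot z),\qquad\Phi_j=\mathcal B(f\delta_{\theta,j})=\varphi_j'(a_j\cdot z)\prod_{i\ne j}\varphi_i(a_i\cdot z).$$

Define $\Psi,\Psi_j$ likewise from $\theta'$. Put $D=\Phi-\Psi$ and $Y_j=\Phi_j-\Psi_j$, so that $\nabla D=AY$. We have

$$f\delta_\theta-g\delta_{\theta'}=f(\delta_\theta-\delta_{\theta'})+(f-g)\delta_{\theta'},$$

and $\delta_{\theta'}$ is bounded. Hence (2), (7) and Lemma A.1(iii) give

$$\|D\|_*\asymp H,\quad\|D\|_*+\|\nabla D\|_*\asymp\|A(\delta_\theta-\delta_{\theta'})\|,\quad\|D\|_*+\|Y\|_*\asymp\|\delta_\theta-\delta_{\theta'}\|. \tag{9}$$

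The following lemma controls $Y$ on balls. It applies the differentiation argument of [KLR73, BR10] along complex paths that avoid the zeros. It needs only entire moment generating functions, not bounded sources.

**Lemma A.3.** *Let $\operatorname{rank}[(A\odot)^rA]=m$, $V\ge R\ge1$ and $0<\beta\le1$. If all $\varphi_i,\psi_i$ are bounded by $e^V$ on $|u|\le8R$, then*

$$\max_{|z|\le R-1}|Y|\le e^{C_\beta V}\varepsilon,\qquad\text{where }\ \varepsilon=\max_{|z|\le(1+\beta)R+1}|D|+\Delta_r(\mu,\nu).$$

*Proof.* Constants here may depend on $\beta$. We may assume $\varepsilon\le e^{-CV}$ for a large $C$, since otherwise the bound is trivial.

Fix $j$, and let $\Gamma$ be the segment and circle given by Lemma A.2(ii) for $u\mapsto\Psi(ua_j)$. As $|\nabla\Psi|\le e^{CV}$ on $|z|\le3R$, we have $|\Psi|\ge e^{-CV}$ on a neighbourhood of $\Gamma a_j$ of radius $e^{-C'V}$. There $\Lambda=\log(1+D/\Psi)$ is holomorphic and bounded by $e^{CV}\varepsilon$, and

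$$\nabla^{r+1}\Lambda(z)=\sum_ih_i^{(r+1)}(a_i\cdot z)\,a_i^{\otimes(r+1)}.$$

Cauchy's estimate and the rank assumption give $|h_j^{(r+1)}|\le e^{CV}\varepsilon$ on $\Gamma$.

The derivatives of $h_j$ at zero up to order $r$ are at most $\varepsilon$ in modulus. Continue $h_j$ along the segment and once around the circle, and integrate $r+1$ times. This gives $|h_j|\le e^{CV}\varepsilon\le1$ on $\Gamma$. Hence $|\varphi_j-\psi_j|\le e^{CV}\varepsilon$ on the circle, and inside it by the maximum principle. Cauchy's estimate bounds $\varphi_j'-\psi_j'$ on $|u|\le R-1$. Telescoping the products in $Y$ completes the proof. □

**Proof of Theorem 4.1(i).** Near zero, $h_j'(a_j\cdot z)=Y_j/\Phi-\Psi_jD/(\Phi\Psi)$. By (8) and Cauchy's estimate, $\Delta_r\le C(\|Y\|_*+\|D\|_*)$. With (9) this proves the lower bound. For the upper bound we must show

$$\|Y\|_*\le C(\|D\|_*+\|\nabla D\|_*+\Delta_r). \tag{10}$$

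*Step 1: a pointwise bound away from the zeros.* Let $G=\nabla\Phi/\Phi$, $\Pi_j=I-a_ja_j^T$, and

$$Q(z)=\sum_i\Big(\Big|\frac{\varphi_i'}{\varphi_i}\Big|+\Big|\frac{\psi_i'}{\psi_i}\Big|\Big)(a_i\cdot z).$$

Then $|G|\le Q$. The ratios $\Phi_j/\Phi$ and $\Psi_j/\Psi$ depend only on $a_j\cdot z$. Hence $\Pi_j\nabla\Phi_j=\Phi_j\Pi_jG$ and $\Pi_j\nabla\Psi_j=(\Psi_j/\Psi)\Pi_j\nabla\Psi$. Subtracting, and using $G\Psi-\nabla\Psi=\nabla D-GD$, we get

$$\Pi_j(\nabla Y_j-GY_j)=\frac{\psi_j'}{\psi_j}(a_j\cdot z)\,\Pi_j(\nabla D-GD).$$

Since the columns are uniformly non-collinear, there is $b\in(0,1)$ such that, for each $z$, we have $|\Pi_jz|\ge2b|z|$ for all but at most one $j$. Let $\Omega=\{z\neq0:Q(z)\le b|z|\}$. For $z\in\Omega$ and a non-exceptional $j$, the last identity gives

$$2b|z||Y_j|\le|\Pi_j\bar z\,Y_j|\le|\nabla Y_j-\bar zY_j|+b|z||Y_j|+b|z|\big(|\nabla D|+|z||D|\big).$$

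The exceptional component is recovered from $\sum_ia_iY_i=\nabla D$. Therefore, on $\Omega$,

$$|Y|\le C\Big(|z|^{-1}\sum_j|\nabla Y_j-\bar zY_j|+|\nabla D|+|z||D|\Big).$$

Put $\Omega_R=\Omega\cap\{|z|\ge R\}$. Applying (8) to $Y_j$ and to $D$ yields

$$\|Y1_{\Omega_R}\|_*\le C\big(R^{-1}\|Y\|_*+\|D\|_*+\|\nabla D\|_*\big). \tag{11}$$

*Step 2: $\Omega$ fills half of every distant ball.* Let $B$ be the ball with center $z_0$ and radius $\rho\ge1$, where $T=|z_0|\ge2\rho$. For every $u\in\mathbb C$, the average of $|a_i\cdot z-u|^{-1}$ over $B$ is at most $C/\rho$.

The sources are bounded, so Lemma A.2(i) applies with $R=T$ and $V=CT$. It shows that the average of $Q$ over $B$ is at most $CT/\rho$. On $B\setminus\Omega$ we have $Q>bT/2$. By Markov's inequality, we can fix a constant $\rho$ for which $\Omega$ occupies at least half of every such ball.

*Step 3: from $\Omega$ to the whole space.* This is a dominating set argument in the manner of Luecking [Lue81]. Split $B$ into two parts of equal volume, one contained in $\Omega$. Apply the mean value inequality to the subharmonic function $\log|(Y_j)_{z_0}|^2$, and then Jensen's inequality on each part. With $y=|Y|^2e^{-|z|^2}w(2\operatorname{Re}z)$, this gives

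$$y(z_0)\le C\Big(\int_{B\cap\Omega}y\Big)^{1/2}\Big(\int_By\Big)^{1/2}.$$

Integrate over $|z_0|\ge2R$, where $R\ge\rho$. Cauchy–Schwarz and Fubini's theorem give

$$\|Y1_{|z|\ge2R}\|_*^2\le C\|Y1_{\Omega_R}\|_*\|Y\|_*. \tag{12}$$

The constants in (11) and (12) do not depend on $R$. On $|z|\le2R$ we use Lemma A.3 and (8). Altogether,

$$\|Y\|_*^2\le C_R(\|D\|_*+\Delta_r)^2+\frac CR\|Y\|_*^2+C\|Y\|_*(\|D\|_*+\|\nabla D\|_*).$$

The norm $\|Y\|_*$ is finite because $Y$ has exponential type. Fixing $R$ large proves (10). □

For the minimax rates, let $n$ be large and $K=\lceil3k_n\rceil$. The next lemma is a multivariate form of the inequality of Chen and Wu [CW26], and uses their idea of polynomial truncation.

**Lemma A.4.** $\|\nabla D\|_*\le C\sqrt K\,(H+1/n)$.

*Proof.* Let $\Phi^{[K]}$ be the Taylor polynomial of $\Phi$ of degree $K$. The homogeneous part of $\Phi$ of degree $l$ is bounded by $(C|z|)^l/l!$. Also $w(2\operatorname{Re}z)\le Ce^{|z|^2/2}$, so $\||z|^l\|_*\le C^{l+1}\sqrt{l!}$. Thus

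$$\|(1+|z|)(\Phi-\Phi^{[K]})\|_*\le(C/K)^{K/2}\le1/n. \tag{13}$$

The same holds for $\Psi$.

Let $F$ be a polynomial of degree at most $K$. The maximum principle on complex lines and (8) give $|F(z)|\le C^K(|z|/\sqrt K)^K\|F\|_*$ for $|z|\ge\sqrt K$. So the region $|z|\ge L\sqrt K$ contributes at most $C^Ke^{-L^2K/4}\|F\|_*^2$ to $\||z|F\|_*^2$. Taking $L$ to be a large constant shows that $\||z|F\|_*\le C\sqrt K\|F\|_*$. Apply this to $\Phi^{[K]}-\Psi^{[K]}$, and use (8), (9) and (13). □

**Lemma A.5.** *There is an estimator $\hat\theta$, with values in the parameter class, such that $E_\theta H^2(f_\theta,f_{\hat\theta})\le Ck_n/n$ in cases (i) and (iii) of Theorem 5.1. In case (ii) the bound is $C\log n/n$.*

*Proof.* Let $\eta\ge n^{-1/2}$. First fix $(A,\Sigma)$, and let $f_1,\dots,f_J$ be densities of the model with pairwise Hellinger distances in $[\eta/8,3\eta]$. We claim that $\log J\le CK$.

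Take $f=f_1$. Their distances in $L^2(1/f)$ are at most $C\eta$, by Lemma A.1(iii). Let $\tau\le1/4$. On the set where $f_i+f_l<\tau f$ we have $f\le4(\sqrt f-\sqrt{f_i})^2$. Hence

$$H^2(f_i,f_l)\le\tau^{-1}\int(f_i-f_l)^2/f+36\tau\eta^2.$$

Choosing $\tau$ small shows that the distances in $L^2(1/f)$ are also at least $c\eta$.

By (7) and (13), the Taylor polynomials $T_i=(\mathcal Bf_i)^{[K]}$ have pairwise distances in $[c\eta,C\eta]$ in a finite-dimensional real Hilbert space. They are values of one polynomial map of degree at most $m$ in $d=mK$ variables, namely the first $K$ moments of each source.

Consider the random affine functional $T\mapsto\langle\xi,T-T_1\rangle+\eta\xi_0$, where $(\xi,\xi_0)$ is standard normal. It has opposite signs at $T_i$ and $T_l$ with probability at least $c$, because the angle between $(T_i-T_1,\eta)$ and $(T_l-T_1,\eta)$ is bounded below. By a union bound, some $t=d+\lceil C\log J\rceil$ such functionals give the $J$ points distinct sign vectors. Theorem A.1(iii) yields $J\le(4emt/d)^d$, whence $\log J\le Cd$. This proves the claim, which supplies the covering bound in case (iii).

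Now consider a Hellinger ball of radius $\eta$ in the full model. In case (i), Theorem 3.1(i) places its pairs $(A,\Sigma)$, after relabelling, in a set of diameter $C\eta$. This set has a $c\eta$-net of bounded size. In case (ii), use a $c\eta$-net of $\mathcal A\times\mathcal S$, of size at most $n^C$.

For small $c$, moving $(A,\Sigma)$ to the net changes a density by at most $\eta/8$, by Lemma A.1(i). For each net point, apply the claim to a maximal $\eta/8$-separated family of the moved densities. The ball is thus covered by $e^{CK}$, respectively $n^C$, balls of radius $\eta/2$. Theorem A.1(ii) completes the proof. □

**Proof of Theorem 5.1.**

*Upper bounds.* Let $\theta'=(A',\Sigma',\nu)$ be the estimator of Lemma A.5, relabelled as in Theorem 3.1. Put $\theta''=(A,\Sigma,\nu)$ and $d=|A-A'|+|\Sigma-\Sigma'|$. By Lemma A.1(i),

$$\|\delta_{\theta'}-\delta_{\theta''}\|\le Cd,\qquad H(f_\theta,f_{\theta''})\le H+Cd.$$

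In case (i), $d\le CH$. Theorem 4.1(i) with $r=1$, together with (9) and Lemma A.4, gives

$$\|\delta_\theta-\delta_{\theta'}\|^2\le Ck_n(H^2+n^{-2}).$$

Take expectations. Case (iii) is the same, without relabelling and with $d=\Delta_r=0$.

In case (ii), the event $H>n^{-1/4}$ has probability $O(n^{-1/2}\log n)$, and the loss is bounded. Outside this event, Theorem 3.1 gives $d+\Delta_m\le C/k_n$. By Theorem 4.1(i) with $r=m$, formula (2), and Lemma A.1(i) and (ii),

$$\|\delta_\theta-\delta_{\theta'}\|\le C(d+\Delta_m+\sqrt H)\le C/k_n.$$

*Lower bound in (i).* As in [PW21], we perturb a prior in many high-order directions. Fix $(A,\Sigma)$, give every source the law $\mu_0$ of Example 2, and call the resulting density $f$.

Let $J=\lfloor k_n/8\rfloor$. Consider the $J$-dimensional space of polynomials $q$ of degree less than $2J$ that are orthogonal on $[-M_0,M_0]$ to all polynomials of degree less than $J$. Add $q(s)\,ds$ on this interval to the law of $s_1$. This preserves its mass, mean and variance. In whitened coordinates it changes $\mathcal Bf$ by

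$$D_q(z)=\hat q(a_1\cdot z)\prod_{i\ge2}\varphi_i(a_i\cdot z),$$

where $\hat q$ is the Laplace transform of the perturbation. We need two estimates for large $J$:

$$\max|q|\le J^{3J}\|D_q\|_*,\qquad\|\nabla D_q\|_*\ge c\sqrt J\,\|D_q\|_*. \tag{14}$$

For the first, (8) gives $|\hat q|\le C\|D_q\|_*$ on a fixed disc. The moments of $q$ of order less than $2J$ are therefore at most $(2J)!\,C^J\|D_q\|_*$. Now expand $q$ in Legendre polynomials, whose coefficients are at most $C^J$.

For the second, $D_q$ vanishes to order $J$ at zero. Schwarz's lemma and (8) give

$$|D_q(z)|\le C2^{-J}e^{J/8+C\sqrt J}\|D_q\|_*\qquad\text{for }|z|\le\sqrt J/4.$$

This ball thus carries a vanishing fraction of the norm. Hence $\||z|D_q\|_*\ge c\sqrt J\|D_q\|_*$, and (8) gives the estimate.

Put $\varepsilon=b\sqrt{J/n}$, with $b$ a small constant. A volume argument gives $2^J$ polynomials $q$ with $\|D_q\|_*\le\varepsilon$ and pairwise distances at least $\varepsilon/2$ in this norm. Since $J^{3J}\le n^{3/8}$, (14) shows that $\max|q|\to0$. So the perturbed laws belong to $\mathcal M$, and the observed densities satisfy $f/2\le f_q\le2f$.

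By (7), the Kullback–Leibler divergence of $f_q^{\otimes n}$ from $f^{\otimes n}$ is at most $Cb^2J$. By (9) and (14), the corresponding Bayes separators are at least $2t$ apart in $L^2(f)$, where $t=c\sqrt J\varepsilon$. Any one separator is therefore at distance less than $t$, up to signed permutation, from at most $2^mm!$ of them.

For uniformly chosen $q$, Fano's inequality for lists bounds the probability of coming this close to the true separator by

$$\frac{Cb^2J+\log2}{J\log2-\log(2^mm!)}\le\frac12.$$

Hence $\mathcal R_n\ge ct^2\ge ck_n^2/n$.

*Lower bound in (ii).* We match moments by Gauss quadrature, as in [WY20]. Let $L=\sum c_ja_ja_j^T\in\mathcal L$ with some $c_j\ne0$, and take $\Sigma$ in the relative interior of $\mathcal S$.

Take independent variables $y_j\sim\mu_0$ and $\xi_j$, where $\xi_j$ follows the $K$-point Gauss quadrature of the standard normal law. Thus $|\xi_j|\le2\sqrt K$, and $\xi_j$ has the normal moments up to order $2K-1$. Put $\tau=b/K$ and define

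$$\theta:\ s_j=y_j+\sqrt{\tau c_j^+}\,\xi_j,\ \text{ noise covariance }\Sigma;$$

$$\theta':\ s_j=y_j+\sqrt{\tau c_j^-}\,\xi_j,\ \text{ noise covariance }\Sigma+\tau L.$$

Both parameters belong to $\Theta$ for a small constant $b$. If the $\xi_j$ were standard normal, the two observed laws would coincide.

Replace one $\xi_j$ by a standard normal variable $Z$. By the Hermite expansion and Cauchy–Schwarz, the observed density changes in $L^1$ by at most

$$\Big(\sum_{l\ge2K}(C\tau)^l\frac{(E\xi_j^l-EZ^l)^2}{l!}\Big)^{1/2}\le(C/K)^K\le n^{-2}.$$

Here we used that both squared moments are at most $C^ll!$ for $l\ge2K$. Hence $\int|f-g|\le Cn^{-2}$.

Let $\mathcal T(\delta)=\int x\,\delta(x)^T\min(f,g)\,dx$. This map is bounded on both $L^2(f)$ and $L^2(g)$, and $\mathcal T(P\delta)=\mathcal T(\delta)P^T$. Since $E[X\delta_\theta(X)^T]=E[XS^T]$,

$$\mathcal T(\delta_\theta)=A\operatorname{diag}(\kappa_2(\mu_j))+O(1/n),$$

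and likewise for $\theta'$. The variances differ by $\tau c_j$ and are at least $v$, and the columns are non-collinear. So the two matrices are at least $c\tau$ apart after any signed permutation.

Every separator therefore has loss at least $c\tau^2$ under one of $\theta,\theta'$. The laws of the two samples are $O(1/n)$ apart in total variation. Hence $\mathcal R_n\ge c\tau^2\ge ck_n^{-2}$. □

**Proof of Theorem 4.1(ii).** Sufficiency is part (i) with $r=1$. If $\operatorname{rank}[A\odot A]<m$, use the last construction with $L=0$. It gives $\|\delta_\theta-\delta_{\theta'}\|\ge c/k_n$. By (2) and Lemma A.1(ii), however, $\|A(\delta_\theta-\delta_{\theta'})\|^2\le CH\le C/n$. Let $n\to\infty$. □

**Proof of Theorem 5.2.** (i) Take two models in the class, with $\Sigma=I$. Constants may depend on a number $\beta\in(0,1/4)$. Cauchy–Schwarz gives

$$|D(z)|\le|e^{-z\cdot z/2}|\,H\Big(2\int e^{2x\cdot\operatorname{Re}z}(f+g)\Big)^{1/2}\le CHe^{(1/2+\beta)|z|^2}.$$

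Apply Lemma A.3 with $r=1$ and $R=|z|+1$. Its factor $e^{C_\beta V}$ is $e^{o(R^2)}$. Since $\beta$ is arbitrary, $|Y|\le CHe^{(1/2+\beta)|z|^2}$ for every $\beta$ as well.

The tail assumption also gives $|D|+|Y|\le Ce^{\beta|z|^2}$. A weighted geometric mean of the two bounds is

$$|D|+|Y|\le CH^{1-4\beta}e^{(1/2-\beta)|z|^2}.$$

By (7) with $w=1+|x|^2$,

$$\int\big(|f\delta_\theta-g\delta_{\theta'}|^2+(f-g)^2\big)\frac{1+|x|^2}{\gamma}\le CH^{2-8\beta}.$$

The sources are centered, so $f,g\ge c\gamma$ by Jensen's inequality. They are uniformly sub-Gaussian, so

$$e^{c|\delta_{\theta'}(x)|^2}\le E_{\theta'}[e^{c|S|^2}\mid X=x]\le C/g(x).$$

Thus $|\delta_{\theta'}(x)|\le C(1+|x|)$, and it follows that $\|\delta_\theta-\delta_{\theta'}\|^2\le CH^{2-8\beta}$.

Take the estimator of Theorem A.1(iv) and replace it by a member of our class that is nearest in Hellinger distance, up to $1/n$. The Bayes separator of this member has regret at most $C((\log n)^C/n)^{1-4\beta}$. This holds for every $\beta$.

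(ii) Put $b=(1,2,3)^T$ and $e=(1,1,-1)^T/\sqrt3$. Then $A_0e=0$ and $b=A_0^T(1,2)^T$. For large $T$, let $\omega^\pm=Tb\pm e$. Consider two models in which $s_j$ has density proportional to

$$\exp\big(-s^2/(2W^2)\big)\,(1+\cos\omega_j^\pm s).$$

These sources are centered and satisfy the tail bound.

Let $E_0$ and $f_0$ refer to independent $N(0,W^2)$ sources. Under $E_0$, the variable $Z=e\cdot S$ is independent of $(S-Ze,X)$. Given $X$, the variable $U=b\cdot S$ is normal with mean $\hat U$ and constant variance $\sigma^2$. We have $\sigma^2\le5$, because $U-(1,2)X=-(1,2)N$.

Put $\varepsilon=\exp(-W^2T^2/8)$. Up to a factor $1+O(\varepsilon)$, the likelihood ratio of $S$ with respect to $E_0$ is

$$\sum_{\iota\in\{-1,0,1\}^3}2^{-\sum_j|\iota_j|}\exp\Big(i\sum_j\iota_j\omega_j^\pm s_j\Big).$$

The integer $\iota_1+2\iota_2-3\iota_3$ vanishes only when $\iota_1=\iota_2=\iota_3$. Every other term has frequency at least $T/\sqrt3-1$ in $Z$. Its conditional expectation given $X$ is uniformly $O(\varepsilon)$, also after multiplication by $Z$. The remaining terms sum to $1+\frac14\cos(TU\pm Z)$. Therefore

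$$\frac{f^\pm}{f_0}=1+\tfrac14\exp\Big(-\frac{W^2+\sigma^2T^2}2\Big)\cos(T\hat U)+O(\varepsilon),$$

$$\frac{f^\pm}{f_0}\,e\cdot\delta^\pm=\mp\tfrac14W^2\exp\Big(-\frac{W^2+\sigma^2T^2}2\Big)\sin(T\hat U)+O(\varepsilon).$$

The ratios $f^\pm/f_0$ lie in $[1/2,2]$ and differ by $O(\varepsilon)$. As $\hat U$ is a nondegenerate normal variable, $E_0\sin^2(T\hat U)\to1/2$. So the two separators are at least $c\exp(-5T^2/2)$ apart in $L^2(f_0)$.

Choose $T^2=16W^{-2}\log n$. Then $\varepsilon=n^{-2}$, so the laws of the two samples are $O(1/n)$ apart in total variation. Under one of the two models the regret is at least $c\exp(-5T^2)=cn^{-80/W^2}$. □

## B. REFERENCES

[Att99] H. Attias. Independent factor analysis. *Neural Computation*, 11:803–851, 1999.

[Bar61] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 14:187–214, 1961.

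[BGMZ18] J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 24:333–353, 2018.

[Bir83] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65:181–237, 1983.

[BR10] S. Bonhomme and J.-M. Robin. Generalized non-parametric deconvolution with an application to earnings dynamics. *Rev. Econ. Stud.*, 77:491–533, 2010.

[CW26] J. Chen and Y. Wu. Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

[EK03] J. Eriksson and V. Koivunen. Identifiability and separability of linear ICA models revisited. In *Proc. ICA2003*, Nara, Japan, 2003.

[EK04] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11:601–604, 2004.

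[For26] P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

[JPW23] Z. Jia, Y. Polyanskiy, and Y. Wu. Entropic characterization of optimal rates for learning Gaussian mixtures. In *Proc. COLT*, 2023. arXiv:2306.12308.

[JZ09] W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37:1647–1684, 2009.

[KLR73] A.M. Kagan, Yu.V. Linnik, and C.R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[LS00] M.S. Lewicki and T.J. Sejnowski. Learning overcomplete representations. *Neural Computation*, 12(2), 2000.

[Lue81] D.H. Luecking. Inequalities on Bergman spaces. *Illinois J. Math.*, 25:1–11, 1981.

[PW21] Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.

[SG20] S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, 48:738–762, 2020.

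[SR00] G.J. Székely and C.R. Rao. Identifiability of distributions of independent random variables by linear combinations and moments. *Sankhyā A*, 62:193–202, 2000.

[TJ99] A. Taleb and C. Jutten. On underdetermined source separation. In *Proc. ICASSP*, volume 3, pages 1445–1448, 1999.

[War68] H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

[WKB26] B. Wu, J. von Kügelgen, and D.M. Blei. Multi-domain empirical Bayes for linearly-mixed causal representations. arXiv:2603.18404, 2026.

[WS24] K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.

[WY20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48:1981–2007, 2020.
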